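\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bper}[1]{\beta^{\mathrm{per}}_{\mathrm{#1}}}

\begin{document}

\title{On the cost of jitter-free service under distributed admission control in wireless networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a wireless network whose interference is described by a conflict graph, and in which each link $v$ asks for a fraction $\tau(v)$ of the time slots. The row constraints, the degree condition, the mixed condition and the scaled clique constraints are local tests which guarantee that such demands can be met on average. We determine what each test guarantees when service must be free of jitter, meaning that every link transmits at exactly equal intervals. The ideal interval is $1/\tau(v)$, and the known schedules for general conflict graphs lose a factor of 2. We prove that for every $\varepsilon>0$ there is a constant $C$, independent of the network and of the demands, such that the row constraints guarantee a jitter-free schedule with intervals at most $(1+\varepsilon)/\tau(v)+C$. The same holds for the degree condition. For the mixed condition the best leading factor is exactly 2, and for the clique constraints no finite factor suffices, even on perfect graphs. The positive results are existence theorems, and the constant $C$ is very large.
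\end{abstract}

\section{Introduction}

Voice, sensing and control applications need more from a network than a long-run bit rate. They generate data at regular instants, and they need the medium at regular instants. The strongest Quality-of-Service (QoS) guarantee of this kind is \emph{perfectly periodic} service, in which a link transmits in every $m$-th slot for some integer $m$. Such a link sees no jitter and meets a hard deadline. It can also store its schedule as two numbers and keep its radio off between transmissions.

In a wireless network, nearby links interfere, and admission decisions should be made from local information. Several local tests are known which ensure that a set of bandwidth demands can be met \cite{GMW,HR}, and Ganesan \cite{Ganesan} analyzed their worst-case performance. These tests promise each link its share of time, but say nothing about how that share is spread out. We ask how much bandwidth must be given up if the admitted links are to be served without jitter.

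The difficulty is arithmetic. Two links with coprime periods collide however their transmissions are staggered. The standard remedy is to round all periods to powers of two, which can waste half of the bandwidth. When all links interfere with one another, the waste can be avoided by dividing the channel among several families of periods. In a general network the right division differs from one neighborhood to the next, and the neighborhoods overlap. We show that the waste can nevertheless be avoided under two of the four standard tests, and that it cannot under the other two.

The problem is stated in Section~\ref{sec:model}. Section~\ref{sec:row} treats the row constraints and contains the main proof. Section~\ref{sec:degree} treats the degree and mixed conditions, and Section~\ref{sec:clique} the clique constraints. Section~\ref{sec:examples} gives consequences for particular interference models.

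\subsection{Model and problem formulation}
\label{sec:model}

The \emph{conflict graph} is a finite simple graph $G=(V,E)$. Its vertices are the links of the network, and adjacent links may not be active together. Link $v$ has a demand $\tau(v)>0$. The vector $\tau$ is \emph{feasible} if each link can be given a subset of $[0,1]$ of measure $\tau(v)$, with disjoint subsets for adjacent links.

Time slots are indexed by $\Z$. A \emph{perfectly periodic schedule} gives each link $v$ a residue class $r(v)+m(v)\Z$, so that adjacent links receive disjoint classes. The positive integer $m(v)$ is the \emph{period} of $v$.

\bigskip\noindent\textbf{Notation.}
We write $\Gamma(v)$ for the set of neighbors of $v$ and $d(v)=|\Gamma(v)|$. For a function $h$ on $V$ and $U\subseteq V$, we write $h(U)$ for the sum of $h$ over $U$. The four tests are as follows.
\begin{itemize}
\item \emph{Row constraints:} $\tau(v)+\tau(\Gamma(v))\le1$ for all $v$.
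\item \emph{Degree condition:} $\tau(v)(d(v)+1)\le 1$ for all $v$.
\item \emph{Mixed condition:} every $v$ satisfies at least one of the two inequalities above.
\item \emph{Scaled clique constraints:} $\tau(U)\le 1/\mathrm{imp}(G)$ for every clique $U$. Here $\mathrm{imp}(G)$ is the imperfection ratio, which equals 1 for perfect graphs \cite{GM}.
\end{itemize}
Each test implies feasibility; see \cite{Ganesan}.

\begin{Definition}
The \emph{periodic scaling factor} $\beta^{\mathrm{per}}$ of a test is the infimum of the numbers $\beta>0$ for which there is a constant $C$ with the following property. Every pair $(G,\tau)$ that passes the test has a perfectly periodic schedule with
\[ m(v)\le \beta/\tau(v)+C\qquad\text{for all } v\in V. \]
\end{Definition}

Complete graphs with equal demands show that all four factors are at least 1.

\subsection{Prior work and our contributions}

Most earlier work concerns a single channel, that is, a complete conflict graph. In pinwheel scheduling \cite{Holte}, each client must be served at least once in every window of a given integer length. Rounding to powers of two shows that total density $1/2$ suffices, and Kawamura \cite{Kawamura} proved that $5/6$ suffices. Perfectly periodic schedules on one channel were studied by Bar-Noy, Nisgav and Patt-Shamir \cite{BNP} and by Brakerski, Nisgav and Patt-Shamir \cite{BrNP}. Their approximation ratios tend to 1 as the demands become small.

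The closest work for general conflict graphs is that of Amir, Kapah, Kopelowitz, Naor and Porat \cite{Amir}. They show that every vertex can be served once in each window of $d(v)+1$ slots. They also give a perfectly periodic schedule with periods $2^{\lceil\log_2(d(v)+1)\rceil}$, which can be as large as $2d(v)$, and they raise the question of the gap between the two guarantees. Window constraints without perfect periodicity have been studied for matchings \cite{GSW}, for general set systems \cite{MMNS} and for multihop networks \cite{JM}. To our knowledge, 2 was the best periodic scaling factor known for either the row constraints or the degree condition.

We determine all four factors:
\[ \bper{row}=\bper{degree}=1,\quad \bper{mixed}=2,\quad \bper{clique}=\infty. \]
The upper bounds assume nothing about the structure or size of the graph, or about the ratio between the demands of different links.

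The proof uses several known tools. These are the random ordering behind the Caro--Wei bound, the semi-random coloring method with the Lov\'asz Local Lemma \cite{Kahn,MR}, Lov\'asz's partition by local search \cite{Lovasz66}, and spatial birth-and-death processes \cite{Preston}. The main new step is Lemma~\ref{lem:column}. It is a local version of the device, familiar from work on Sidorenko's conjecture, of duplicating part of a random structure while holding the rest fixed.

\section{Row constraints}
\label{sec:row}

We begin with the standard argument.

\begin{Proposition}
If $\tau$ satisfies the row constraints, then there is a perfectly periodic schedule with $m(v)<2/\tau(v)$ for all $v$.
\end{Proposition}

\begin{proof}
Let $m(v)$ be the least power of two that is at least $1/\tau(v)$, and place the links in order of increasing period. The earlier neighbors of $v$ rule out a fraction at most $\tau(\Gamma(v))<1$ of the classes modulo $m(v)$.
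\end{proof}

Our main result removes the factor 2.

\begin{Theorem}
\label{thm:row}
For every $\varepsilon>0$ there is a constant $C$ such that, for every conflict graph and every $\tau$ satisfying the row constraints, there is a perfectly periodic schedule with
\[ m(v)\le(1+\varepsilon)/\tau(v)+C\qquad\text{for all }v. \]
Hence $\bper{row}=1$.
\end{Theorem}

In the language of pinwheel scheduling, the neighborhood density threshold tends to 1 as the deadlines grow, uniformly over all graphs.

\begin{Corollary}
\label{cor:deadline}
For every $\varepsilon\in(0,1)$ there is $\tau_0>0$ with the following property. If $\tau(v)\le\tau_0$ and $\tau(v)+\tau(\Gamma(v))\le1-\varepsilon$ for all $v$, then there is a perfectly periodic schedule with $m(v)\le1/\tau(v)$ for all $v$.
\end{Corollary}

\begin{proof}
Theorem~\ref{thm:row}, applied to $\tau/(1-\varepsilon)$, gives $m(v)\le(1-\varepsilon^2)/\tau(v)+C$. Take $\tau_0=\varepsilon^2/C$.
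\end{proof}

To see what is needed, suppose that link $v$ is to have period $k_vQ$, where the integers $k_v$ are bounded and $Q$ is large. Call $k_v$ the \emph{type} of $v$, and call a class modulo $Q$ a \emph{column}. The row constraints charge $v$ for $1/k_v$ of a column. However, $v$ denies its whole column to any neighbor whose type is coprime to $k_v$. Links must therefore be sorted locally by type within each column, at almost no cost.

We first do this for one random column. We then combine many columns into a schedule, and finally allow periods of very different sizes.

\subsection{Sharing one column}

The labels in the next lemma will serve as positions within a column.

\begin{Lemma}
\label{lem:column}
For every integer $K\ge1$ and every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let each vertex $v$ of a graph have a type $k_v\in\{1,\dots,K\}$, a weight $y_v\in[0,1/C]$, and a number $b_v\in[\gamma,K]$ with $y(\Gamma(v))\le b_v$. Then there is a random assignment of at most one label from $\{0,\dots,K-1\}$ to each vertex such that:
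\begin{enumerate}
\item[(a)] almost surely, adjacent labeled vertices have the same type and different labels;
\item[(b)] each $v$ receives each label with probability exactly $(1-\gamma)y_v/b_v$;
\item[(c)] the number of labeled vertices in any set $U$ is stochastically dominated by a Poisson variable of mean $Cy(U)$;
\item[(d)] there are independent random variables $(Z_u)_{u\in V}$ such that the outcome at $v$ is determined by the $Z_u$ with $u$ within distance $C$ of $v$.
\end{enumerate}
\end{Lemma}

We start from a random greedy independent set. For one type at a time, we let the vertices of that type leave and arrive in a way that preserves the law of the whole configuration, and we take $K$ snapshots. The resulting history is again the output of a greedy process, so the step can be repeated for the next type.

\begin{proof}
All constants in this proof depend only on $K$ and $\gamma$. Put $\delta=\gamma/5$. Expected numbers of tuples of Poisson points are computed by the multivariate Mecke formula \cite{LP}.

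\smallskip\noindent\emph{Step 1: Blocking systems.}
A \emph{blocking system} consists of a finite atomless measure $\kappa$ on a standard Borel space $\Omega$, together with the following measurable data. Each point of $\Omega$ has a \emph{location} in $V$ and a \emph{time}. There is a relation ``$\xi$ blocks $\omega$'', which can hold only if $\xi$ is strictly earlier than $\omega$. Two points are \emph{related} if one blocks the other. Let $D(\omega)$ be the set of points blocked by $\omega$, and let $D(S)=\bigcup_{\omega\in S}D(\omega)$.

Take a Poisson process $\Pi$ of intensity $\kappa$ and scan it in order of time. A point is \emph{accepted} if no accepted point blocks it. The accepted set is the unique $S\subseteq\Pi$ that contains no related pair and satisfies $\Pi\setminus S\subseteq D(S)$. By the Mecke formula, its density with respect to $\sum_n\kappa^{\otimes n}/n!$ is
\[ f(S)=\mathbf 1[S\text{ has no related pair}]\;e^{-\kappa(\Omega\setminus D(S))}. \]
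If $f(S)>0$ and $\omega$ is related to no point of $S$, then
\begin{equation}
\label{eq:ratio}
\frac{f(S\cup\{\omega\})}{f(S)}=e^{\kappa(D(\omega))}\,e^{-\kappa(D(\omega)\cap D(S))}.
\end{equation}
If $\omega$ is related to a point of $S$, the ratio is 0.

Call the system \emph{$A$-bounded} if:
\begin{itemize}
\item all times lie in $[0,A]$;
\item the points located at $v$ have measure at most $Ay_v$;
\item related points have locations within distance $A$;
\item for each $\omega$, the points related to $\omega$ with times in any interval of length $\ell$ have measure at most $A\ell$.
\end{itemize}
In that case the points related to $\omega$ have total measure at most $A^2$. A \emph{chain of $r$ steps} is a sequence $\omega_0,\dots,\omega_r$ in $\Pi$ in which $\omega_{i+1}$ blocks $\omega_i$ for each $i$.

\smallskip\noindent\emph{Step 2: The induction.}
For $j=0,\dots,K$ we construct an $A_j$-bounded system, with $A_j$ a constant. It has disjoint \emph{distinguished sets} $\Omega_k$ for $j<k\le K$, and $\Omega_{k,i}$ for $1\le k\le j$ and $0\le i<K$. The points of $\Omega_k$ and $\Omega_{k,i}$ are located at vertices of type $k$. We maintain two properties.
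\begin{enumerate}
\item[(P1)] Almost every pair of distinguished points with adjacent locations is related, except for pairs from $\Omega_{k,i}$ and $\Omega_{k,i'}$ with $i\ne i'$.
\item[(P2)] Let $v$ have type $k$. The expected number of accepted points at $v$ is at least $(1-\delta)y_v/b_v$ in $\Omega_k$ if $k>j$, and at least $(1-3\delta)y_v/b_v$ in each $\Omega_{k,i}$ if $k\le j$.
\end{enumerate}

For $j=0$ take $\Omega=V\times[0,T]$ with $T=\gamma^{-1}\ln(1/\delta)$ and measure $y_v\,dt$. Let $(u,s)$ block $(v,t)$ if $u\in\Gamma(v)$ and $s<t$. Let $\Omega_k$ consist of all points at vertices of type $k$. Boundedness and (P1) are immediate. A point $(v,t)$ is accepted with probability at least $e^{-tb_v}$, and integrating over $t$ gives (P2).

\smallskip\noindent\emph{Step 3: Duplicating type $j$.}
Suppose that system $j-1$ has been built, and write $A=A_{j-1}$. Its points will be called \emph{old}, and $\kappa$, $D$, $f$ refer to it. Put $W=\ln(1/\delta)$.

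Mark each point of $\Omega_j$ with an independent exponential lifetime of mean 1, counted from time $A$. All other old points live forever. Add new points, called \emph{offers}. An offer consists of:
\begin{itemize}
\item a \emph{base} $\omega\in\Omega_j$ and a time $s\in(A,A+KW]$, with intensity $e^{\kappa(D(\omega))}\kappa(d\omega)\,ds$;
\item an exponential lifetime of mean 1, counted from $s$;
\item a finite set $P$ of \emph{probes}, distributed as a Poisson process of intensity $\kappa$ on $D(\omega)$.
\end{itemize}
The lifetime and the probes are independent marks of the offer; the probes are not themselves points of $\Pi$. An offer has the location of its base. The base of an old point is the point itself, without its new mark.

Relations between old points are unchanged. An old point or earlier offer with base $\xi$ blocks the offer above exactly when both of the following hold: it is alive at time $s$, and in the old system $\xi$ is related to $\omega$ or blocks a member of $P$.

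The acceptance of old points is unaffected. For $s\ge A$, let $S_s$ be the set of bases of the accepted points alive at time $s$. Then $S_A$ has density $f$, and $(S_s)$ is a birth-and-death process in which each member of $\Omega_j$ dies at rate 1. The probes of an offer with base $\omega$ avoid $D(S)$ with probability $e^{-\kappa(D(\omega)\cap D(S))}$. By \eqref{eq:ratio}, in state $S$ a point $\omega\in\Omega_j$ is therefore born at rate
\[ \frac{f(S\cup\{\omega\})}{f(S)}\,\kappa(d\omega). \]
The total birth rate is bounded, and these rates are in detailed balance with $f$. So $S_s$ has density $f$ for all $s\in[A,A+KW]$.

Let $\Omega_{j,i}$ be the set of offers that arrive during the interval $(A+iW,\,A+(i+1)W]$ and are alive at its end. These $K$ sets replace $\Omega_j$ as distinguished sets.

Property (P1) is preserved. Indeed, take an offer in $\Omega_{j,i}$ and an earlier point with adjacent location, which is either in $\Omega_{j,i}$ or in a distinguished set of another type. The earlier point is alive when the offer arrives. For almost every such pair the two bases are related, by (P1) for the old system.

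Let $v$ have type $j$, and let $x_v$ be the expected number of accepted points of $\Omega_j$ at $v$. By stationarity, $S_s\cap\Omega_j$ has on average $x_v$ points at $v$ at both ends of the $i$-th interval. Each point present at the start survives the interval with probability $e^{-W}=\delta$. So the expected number of accepted points of $\Omega_{j,i}$ at $v$ is
\begin{equation}
\label{eq:snapshot}
(1-\delta)x_v\ge(1-2\delta)y_v/b_v .
\end{equation}

\smallskip\noindent\emph{Step 4: Restoring boundedness.}
Times now lie in $[0,A+KW]$, and related points are within distance $2A$. The offers at $v$ have measure at most $KWe^{A^2}Ay_v$.

Consider a point with base $\xi$. The offers that it blocks have measure, per unit time, at most
\[ e^{A^2}\Big(A^2+\int\kappa(D(\omega)\cap D(\xi))\,\kappa(d\omega)\Big). \]
The integral is at most $A^4$. This is because $\kappa(D(\xi))\le A^2$, and each point of $D(\xi)$ is blocked by a set of measure at most $A^2$.

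Now consider an offer with probe set $P$. The base of any point that blocks it is related, in the old system, to its base or to one of its probes. So the old points that block it have measure at most $(1+|P|)A$ per unit time. The offers that block it have measure at most $(1+|P|)A^2e^{A^2}$ per unit time.

Delete from the system all offers with more than $p$ probes. By the estimates above, the remaining system is $A_j$-bounded for some $A_j$ depending on $p$, and it satisfies (P1). It remains to choose $p$.

Suppose an offer is accepted before the deletion but not after it. Then a chain of $r\ge0$ steps, consisting of offers, leads from it to a deleted offer. Given the base, time and lifetime of an offer, its number of probes is dominated by a Poisson variable $X$ of mean $A^2$. Moreover, whether it blocks a later offer does not depend on its own probes. We integrate from the far end of the chain, using that the times decrease along it. The expected number of such chains starting at $v$ is at most
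\[ KWe^{A^2}Ay_v\,\Pr(X>p)\sum_{r\ge0}\frac{M^r}{r!}, \]
where $M=(1+A^2)A^2e^{A^2}KW$. For a large enough constant $p$, this is at most $\delta y_v/K\le\delta y_v/b_v$. Together with \eqref{eq:snapshot}, this gives (P2) and completes the induction.

\smallskip\noindent\emph{Step 5: The labels.}
Take the last system and write $A=A_K$. The expected number of chains of $r$ steps starting at $v$ is at most $Ay_vA^{2r}/r!$. Fix a constant $r$ for which this is at most $\delta y_v/K$.

Call a point \emph{certified} if it is accepted and no chain of $r$ steps starts from it. Whether a point is certified depends only on the points of $\Pi$ located within distance $Ar$ of it.

Give $v$ the label $i$ if $\Pi$ has exactly one point at $v$, and this point is certified and lies in $\Omega_{k_v,i}$. The expected number of ordered pairs of distinct points at $v$ is at most $(Ay_v)^2$. If $C$ is large, this is at most $\delta y_v/K$, because $y_v\le1/C$. So each label has probability at least $(1-5\delta)y_v/b_v$. Erase the label with a suitable probability, using an independent uniform variable at $v$, to obtain equality in (b).

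Property (a) follows from (P1). Property (c) holds for $C\ge A$, since every labeled vertex carries a point of $\Pi$. For (d), take $C\ge Ar$, and let $Z_u$ consist of the points of $\Pi$ at $u$ and the uniform variable at $u$.
\end{proof}

\subsection{Links with comparable periods}

We now schedule links whose periods are bounded multiples of one large number. Some classes will already have been taken by other links, so we allow arbitrary lists.

\begin{Theorem}
\label{thm:list}
For every integer $K\ge1$ and every $\varepsilon\in(0,1]$ there is $Q_0$ such that the following holds for all integers $Q\ge Q_0$. Let each vertex $v$ of a graph have a type $k_v\in\{1,\dots,K\}$, a weight $h_v\in[1/K,1]$, and a list $L_v$ of residue classes modulo $k_vQ$, where
\[ |L_v|\ge h(\Gamma(v))/h_v+\varepsilon Q. \]
Then one class can be chosen from each list so that adjacent vertices receive disjoint classes.
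\end{Theorem}

\begin{proof}
Put $\gamma=\varepsilon/(4K)$ and $b_v=h_v|L_v|/Q$. Since $\varepsilon Q\le|L_v|\le KQ$, we have $b_v\in[\gamma,K]$, $d(v)\le K^2Q$, and
\begin{equation}
\label{eq:start}
h(\Gamma(v))\le(1-4\gamma)Qb_v .
\end{equation}
Let $C$ be given by Lemma~\ref{lem:column}, and set
\[ p=e^{-CK},\quad \eta=\frac{p\varepsilon}{4K^3},\quad J=\Big\lceil\frac{8K}{\varepsilon\gamma\eta}\Big\rceil . \]
Implicit constants below depend only on $K$ and $\varepsilon$. Divide the columns $0,\dots,Q-1$ into $J$ batches of size at most $2Q/J$. We use one batch in each round.

\smallskip\noindent\emph{Weights.}
Let $s_v(j)$ be the fraction of $L_v$ lying in batches $j,\dots,J$. It falls from $s_v(1)=1$ to $s_v(J+1)=0$ in steps of at most $2K/(\varepsilon J)\le\gamma\eta/4$. Let $z_v(j)$ agree with $s_v(j)$ up to and including the first index at which $s_v(j)<\eta$, and stay constant afterwards. Then $z_v(j)\ge\eta/2$ for all $j$, and $z_v(J+1)<\eta$. Also
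\[ q_v(j):=1-z_v(j+1)/z_v(j)\le\gamma/4 . \]

At the start of round $j$, put $y_v=0$ if $v$ has already been placed, and otherwise put
\[ y_v=\frac{(1+2\gamma)h_v}{Qz_v(j)}\le\frac{3}{\eta Q}. \]
We maintain, for all $v$ and $j=1,\dots,J+1$, the inequality
\begin{equation}
\label{eq:invariant}
y(\Gamma(v))\le\big(1-2\gamma+2\gamma(j-1)/J\big)\,b_v .
\end{equation}
It holds for $j=1$ by \eqref{eq:start}.

\smallskip\noindent\emph{One round.}
By \eqref{eq:invariant}, Lemma~\ref{lem:column} applies when $Q$ is large. Take an independent labeling for each column $c$ in batch $j$. If $v$ receives a label $i<k_v$ in column $c$, and the class $c+iQ+k_vQ\Z$ is in $L_v$, call this class a \emph{candidate} for $v$. Candidates of adjacent vertices are disjoint. Either they lie in different columns, or by (a) they are different classes with the same modulus.

Let $v$ be unplaced and suppose $q=q_v(j)>0$. By (b), its expected number of candidates is $x=(1-\gamma)(1+2\gamma)q$, which lies between $(1+\gamma/2)q$ and $2q$. The columns are independent, and each supplies at most one candidate. So $v$ has a candidate with probability at least
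\[ 1-e^{-x}\ge(1+\gamma/2)q-2q^2\ge q. \]
Using an independent coin at each vertex, we can therefore place every unplaced $v$ on one of its candidates with probability exactly $q_v(j)$. With this choice, the expected new value of each weight equals its old value.

Call a column \emph{clear} for $v$ if it contains a class of $L_v$ and no neighbor of $v$ is labeled in it. Let $n_v(j)$ be the number of columns of batch $j$ that contain a class of $L_v$. We define two bad events for each $v$:
\begin{enumerate}
\item[(i)] $y(\Gamma(v))$ increases by more than $2\gamma b_v/J$;
\item[(ii)] fewer than $pn_v(j)-p\varepsilon Q/(2KJ)$ columns of the batch are clear for $v$.
\end{enumerate}

By (c), each of the $n_v(j)$ columns is clear with probability at least $p$. Hoeffding's inequality shows that (ii) has probability $e^{-\Omega(Q)}$.

For (i), let $Y$ be the new value of $y(\Gamma(v))$. Let $Y'$ be the value obtained by ignoring every column in which more than $Q^{1/4}$ neighbors of $v$ are labeled. By (c), $\Pr(Y'\ne Y)\le Qe^{-Q^{1/4}}$ for large $Q$. Both variables are $O(1)$, so their means differ by $o(1)$. Changing the labeling of one column changes $Y'$ by $O(Q^{-3/4})$. Changing one of the at most $K^2Q$ relevant coins changes it by $O(1/Q)$. Since $2\gamma b_v/J\ge2\gamma^2/J$, the bounded differences inequality shows that (i) has probability at most $Qe^{-Q^{1/4}}+e^{-\Omega(\sqrt Q)}$.

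By (d), the bad events at $v$ are determined by independent variables attached to vertices within distance $C+1$ of $v$. All degrees are at most $K^2Q$, so each bad event shares variables with only $Q^{O(1)}$ others. For large $Q$, the Lov\'asz Local Lemma gives an outcome with no bad event. We fix such an outcome, and \eqref{eq:invariant} holds for $j+1$.

\smallskip\noindent\emph{Completion.}
The list $L_v$ meets at least $\varepsilon Q/K$ columns. So after round $J$, at least $p\varepsilon Q/(2K)$ columns are clear for $v$, and no neighbor of $v$ has been placed in any of them.

Every unplaced vertex now has weight at least $1/(K\eta Q)$. By \eqref{eq:invariant}, each $v$ has at most $K^2\eta Q=p\varepsilon Q/(4K)$ unplaced neighbors. We can therefore greedily give each unplaced vertex a clear column, with different columns for adjacent vertices, and choose a class from its list in that column.
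\end{proof}

\subsection{Links with arbitrary periods}
\label{sec:scales}

We use a set of periods that is fine enough to approximate any large number, and in which periods far apart in size divide one another.

\begin{proof}[Proof of Theorem~\ref{thm:row}]
Choose $\delta\in(0,1]$ with $(1+\delta)^3\le1+\varepsilon$, and an integer $R\ge2$ with $R/(R-1)\le1+\delta$. Since $\log_62$ is irrational, there is an integer $I\ge1$ such that every interval $[x,(1+\delta)x]$ with $x\ge2^I$ contains a number $6^n2^i$ with $n\ge0$ and $0\le i\le I$.

Let $a_0$ be a large constant and put $a_v=\max\{1/\tau(v),a_0\}$. Choose $m_v=6^{n_v}2^{i_v}$ of the above form with
\[ \frac{(1+\delta)a_v}{R-1}\le m_v\le\frac{(1+\delta)^2a_v}{R-1}. \]
The period of $v$ will be $Rm_v\le(1+\varepsilon)a_v$, which proves the theorem with $C=(1+\varepsilon)a_0$. Put $h_v=1/m_v$. The row constraints give
\begin{equation}
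\label{eq:weighted}
h(\Gamma(v))\le\frac{(R-1)h_vm_v}{1+\delta}.
\end{equation}

\smallskip\noindent\emph{Subchannels.}
Define the \emph{level} of $v$ to be $\lfloor n_v/I\rfloor$. Consider the partitions $V=V_0\cup\dots\cup V_{R-1}$ in which $V_\rho$ contains no vertex whose level is congruent to $\rho$ modulo $R$. Take one that minimizes the sum of $h_uh_v$ over the edges $uv$ inside the parts. Each vertex has $R-1$ permitted parts, and moving it cannot lower the sum. So \eqref{eq:weighted} gives
\begin{equation}
\label{eq:part}
h(\Gamma(v)\cap V_\rho)\le\frac{h_vm_v}{1+\delta}\qquad(v\in V_\rho).
\end{equation}
It suffices to schedule each $G[V_\rho]$ with periods $m_v$. We then run that schedule on the slots $\rho+R\Z$.

\smallskip\noindent\emph{Bands.}
Fix $\rho$. The missing levels divide $V_\rho$ into \emph{bands}, each lying within $R-1$ consecutive levels. If $u$ is in a lower band than $v$, then $n_v-n_u>I$, so $m_u$ divides $m_v$.

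Schedule the bands from lowest to highest. Let $U$ be the current band. For $v\in U$, let $L_v$ be the set of classes modulo $m_v$ that are disjoint from the classes of the neighbors already placed. Each such neighbor $u$ rules out $m_v/m_u=h_u/h_v$ classes. By \eqref{eq:part},
\[ |L_v|\ge h(\Gamma(v)\cap U)/h_v+\delta m_v/2 . \]

Let $Q=\min_{v\in U}6^{n_v}$ and $K=6^{RI}2^I$. For $v\in U$ we have $m_v=k_vQ$ with $k_v$ an integer in $[1,K]$. After multiplication by a common factor, the weights $h_v$ on $U$ lie in $[1/K,1]$. Finally $Q\ge a_0/(RK)$, and $K$ does not depend on $a_0$. So for large enough $a_0$, Theorem~\ref{thm:list} with $\delta/2$ in place of $\varepsilon$ places all of $U$.
\end{proof}

\subsection{The two error terms}

\begin{Proposition}
Theorem~\ref{thm:row} fails with $C=0$ for $\varepsilon<1/6$, and it fails with $\varepsilon=0$ for every $C$. Both failures occur on complete graphs.
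\end{Proposition}

\begin{proof}
For the first claim take the demands $1/2,1/3,1/6$. The first two links have periods at most 2 and 3. Their classes are disjoint, so both periods equal 2, and no slot is left for the third link.

For the second claim we use a theorem of Erd\H{o}s and Szemer\'edi \cite{ES}: a family of pairwise disjoint residue classes with distinct moduli at most $x$ has $o(x)$ members. We may assume that $C$ is a nonnegative integer. For large $a$, take links with demands $1/k$ for $k=a,\dots,b$, where $b$ is maximal such that the total is at most 1. Then $2a-1\le b\le3a$, and the total is at least $1-1/a$.

Suppose link $k$ has period $k+C-e_k$ with $e_k\ge0$. The classes are disjoint, so
\[ 1\ge\sum_k\frac1{k+C-e_k}\ge1-\frac{C+1}{a}+\sum_k\frac{e_k}{(4a)^2}. \]
Thus $\sum_ke_k\le16(C+1)a$, and at least $a/2$ links have $e_k\le32(C+1)$. At most $32C+33$ of these links can share a period. We obtain at least $a/(64C+66)$ disjoint classes with distinct moduli at most $4a$, a contradiction for large $a$.
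\end{proof}

\section{Degree and mixed conditions}
\label{sec:degree}

Under the degree condition, the neighbors of a link can have total demand far above 1. The same proof nevertheless works if the bands are taken in the opposite order.

\begin{Theorem}
\label{thm:degree}
For every $\varepsilon>0$ there is a constant $C$ such that every graph has a perfectly periodic schedule with
\[ m(v)\le(1+\varepsilon)d(v)+C\qquad\text{for all }v. \]
Hence $\bper{degree}=1$.
\end{Theorem}

\begin{proof}
Follow Section~\ref{sec:scales} with $a_v=\max\{d(v),a_0\}$ and $h_v=1$. Inequality \eqref{eq:weighted} holds because $d(v)\le a_v$, and \eqref{eq:part} follows as before. Schedule the bands from highest to lowest. If a neighbor $u$ of $v$ lies in a higher band, then $m_v$ divides $m_u$. So $u$ rules out exactly $1=h_u/h_v$ class modulo $m_v$. The bound on $|L_v|$ and the application of Theorem~\ref{thm:list} are unchanged.

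The last claim follows because the degree condition gives $d(v)<1/\tau(v)$.
\end{proof}

Thus the periodic and aperiodic guarantees compared in \cite{Amir} agree to first order.

For average bandwidth, each link may choose freely between the row test and the degree test \cite{HR}. For jitter-free service this freedom has a price.

\begin{Theorem}
\label{thm:mixed}
$\bper{mixed}=2$.
\end{Theorem}

The lower bound comes from the following construction, which is used again in the next section.

\begin{Lemma}
\label{lem:lower}
Let $s\ge2$ be an integer, let $0<\beta<s$, and let $C\ge0$. There is a perfect graph with a feasible demand vector $\tau$ that has no perfectly periodic schedule with $m(v)\le\beta/\tau(v)+C$ for all $v$. If $s=2$, then $\tau$ can be chosen to satisfy the mixed condition.
\end{Lemma}

\begin{proof}
Call a perfectly periodic schedule \emph{good} if it meets the stated bound. Choose $\delta\in(0,1)$ with $s(1-\delta)^3>\beta$, and a positive integer $n\ge C/(\delta\beta)$. All demands will be at most $1/n$. In a good schedule, the class of $v$ then has density at least $(1-\delta)\tau(v)/\beta$.

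Let $G_1$ be a clique of $n$ links, each with demand $(1-\delta)/n$. Given $G_j$, let $F\ge2$ be an upper bound on its number of good schedules, and choose $t\ge1$ with $(1-1/F)^t\le\delta$. Choose $M$ so large that, with $N=M^t$,
\[ t/M\le\delta/s,\qquad t|V(G_j)|\le\delta N,\qquad N\ge n. \]
To form $G_{j+1}$, take $M$ disjoint copies of $G_j$ and a new clique on the vertex set $\{1,\dots,M\}^t$. Give each new link demand $(1-\delta)/N$. Join the new link $(i_1,\dots,i_t)$ to every link in the copies numbered $i_1,\dots,i_t$.

We claim that in every good schedule of $G_j$, the union of all the classes has density at least $j(1-\delta)^3/\beta$. This is clear for $j=1$. In a good schedule of $G_{j+1}$, at least $M/F$ copies of $G_j$ have identical schedules, and so occupy the same set $X$ of slots. By the choice of $t$, at least $(1-\delta)N$ new links are joined to one of these copies. Their classes avoid $X$ and one another, and have total density at least $(1-\delta)^3/\beta$. This proves the claim. Since a density cannot exceed 1, the graph $G_s$ has no good schedule.

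At each step, an existing link gains neighbors of total demand at most $t/M\le\delta/s$. Order the links of $G_s$ from the last step of the construction to the first. Each link and its earlier neighbors have total demand at most $(1-\delta)+\delta=1$. Subsets of $[0,1]$ can therefore be assigned greedily, and $\tau$ is feasible.

The graph $G_{j+1}$ is obtained from a split graph by substituting copies of $G_j$ for vertices. Split graphs are perfect, and substitution of perfect graphs preserves perfection \cite{Lovasz72}. So $G_s$ is perfect.

Finally let $s=2$. The links in the copies of $G_1$ satisfy their row constraints. Each new link satisfies $\tau(v)(d(v)+1)\le(1-\delta)(1+\delta)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
The lower bound is Lemma~\ref{lem:lower} with $s=2$. For the upper bound, let $U$ be the set of links that satisfy their row constraints. Then $G[U]$ satisfies the row constraints, and $G[V\setminus U]$ satisfies the degree condition. Schedule the first on the even slots by Theorem~\ref{thm:row}, and the second on the odd slots by Theorem~\ref{thm:degree}.
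\end{proof}

\section{Clique constraints}
\label{sec:clique}

On a perfect conflict graph, the clique constraints describe the feasible demands exactly. Even there, they guarantee no fixed fraction of the requested bandwidth once jitter is forbidden.

\begin{Theorem}
$\bper{clique}=\infty$, and this remains true if only perfect conflict graphs are allowed.
\end{Theorem}

\begin{proof}
Given $\beta$ and $C$, apply Lemma~\ref{lem:lower} with an integer $s>\max\{\beta,1\}$. The demand vector is feasible, so $\tau(U)\le1$ for every clique $U$. The graph is perfect, so these inequalities are the scaled clique constraints.
\end{proof}

In particular, Theorems~\ref{thm:row} and~\ref{thm:degree} cannot come from a general method that converts feasible schedules into periodic ones. They depend on the form of the two tests.

\section{Examples}
\label{sec:examples}

\subsection{Bounded induced star number}

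Let $\sigma(G)$ be the largest number of pairwise nonadjacent neighbors of a vertex. If $\sigma(G)\le\sigma$, where $\sigma\ge1$, then $\tau/\sigma$ satisfies the row constraints for every feasible $\tau$ \cite{Ganesan}. Theorem~\ref{thm:row} now gives the following.

\begin{Corollary}
For all $\sigma\ge1$ and $\varepsilon>0$ there is a constant $C$ such that, if $\sigma(G)\le\sigma$ and $\tau$ is feasible, then there is a perfectly periodic schedule with $m(v)\le(\sigma+\varepsilon)/\tau(v)+C$ for all $v$.
\end{Corollary}

So for small demands, the worst-case performance of the row constraints is asymptotically the same with or without the requirement of zero jitter. For unit disk graphs one can take $\sigma=5$.

\subsection{Primary interference model}

Suppose that two links conflict exactly when they share a node. Call the total demand of the links at a node its \emph{load}. The row sum of a link is at most the sum of the loads of its two nodes, so Corollary~\ref{cor:deadline} applies.

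\begin{Corollary}
For every $\varepsilon\in(0,1)$ there is $\tau_0>0$ such that the following holds under primary interference. If every demand is at most $\tau_0$ and every node has load at most $(1-\varepsilon)/2$, then there is a perfectly periodic schedule with $m(v)\le1/\tau(v)$ for every link $v$.
\end{Corollary}

The same argument with periods rounded to powers of two allows a load of only $1/4$.

\section{Concluding remarks}

We determined the periodic scaling factors of four local admission tests. Under the row constraints or the degree condition, links with small demands can be served without jitter at a vanishing cost in bandwidth, on every conflict graph. Letting links choose between the two tests costs a factor of exactly 2, and the clique constraints give no bounded factor.

Three questions remain. First, each step of the induction in Lemma~\ref{lem:column} exponentiates the constants, so our value of $C$ is far too large for practical use. The true order of the excess $m(v)-1/\tau(v)$ is not determined here. Second, the admission tests are distributed, but we have not given an efficient distributed algorithm that finds the schedules. Third, we do not know whether, under primary interference with small demands, node loads close to 1 can always be served without jitter.

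\end{document}
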